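\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ov}{\mathit{Ov}}

\title{On the Exact Power of Edge Independent Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many triangles can a random graph with independent edges contain if the model may not memorize a graph? Chanpuriya, Musco, Sotiropoulos and Tsourakakis bounded the expected number by $\frac{\sqrt2}{3}(\Ov\cdot V)^{3/2}$, where $V$ is the expected number of edges and $\Ov$ is the overlap of two samples. We determine the \emph{exact} maximum for every $V$ and every upper bound on the overlap. It is attained by an Erd\H{o}s--R\'enyi graph with one extra, more weakly attached node. We then prove a bound that also uses the expected degrees, and show that it is optimal up to a constant factor for every degree sequence with minimum at least one. Here the gain is polynomial. For power-law degrees with exponent $\tau>3$, there are $O(n\cdot \Ov^{(\tau-3)/(\tau-2)})$ triangles in expectation, and we find the sharp leading constant. A linear number of triangles thus requires constant overlap, where the earlier bound required only overlap $\Omega(n^{-1/3})$.
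\end{abstract}

\section{Introduction}

This paper concerns random graphs in which every pair of nodes is decided by its own coin.

\begin{definition}[Edge Independent Graph Model]
Let $P\in[0,1]^{n\times n}$ be symmetric and nonzero, with zero diagonal. A sample $G\sim\G(P)$ joins each pair $\{i,j\}$ with probability $P_{ij}$, independently of all other pairs. We call $P$ a model.
\end{definition}

Erd\H{o}s--R\'enyi graphs, stochastic block models and Chung--Lu graphs \cite{CL} have this form, and learned generators such as NetGAN and CELL \cite{NetGAN,CELL} sample from closely related distributions. Chanpuriya et al.\ \cite{CMST21} showed that a model of this kind cannot produce many triangles unless its samples share many edges. Real networks are rich in triangles, so the precise form of this trade-off matters.

\begin{quote}
\emph{What is the largest number of triangles that an edge independent model can generate at a given level of diversity? How much smaller is it if the model must also have realistic degrees?}
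\end{quote}

\subsection{Exact Impossibility Results for Edge Independent Models}

We measure diversity as in \cite{CMST21}.

\begin{definition}[Volume and Overlap]
The volume of a model is $V(P)=\E|E(G)|$. Its overlap is $\Ov(P)=\E|E(G_1)\cap E(G_2)|/V(P)$, where $G_1,G_2\sim\G(P)$ are independent. We write $S(P)=\Ov(P)\cdot V(P)$ for the expected number of shared edges.
\end{definition}

Let $\Delta(G)$ be the number of triangles of $G$. The main theorem of \cite{CMST21} states that
\begin{equation}\label{eq:old}
\E[\Delta(G)]\le \tfrac{\sqrt2}{3}\,\Ov(P)^{3/2}\,V(P)^{3/2}.
\end{equation}
We replace \eqref{eq:old} by the exact optimum. The optimal models interpolate between Erd\H{o}s--R\'enyi graphs on consecutive numbers of nodes.

\begin{definition}[Fractional Clique]
Let $y=m+t$, where $m\ge2$ is an integer and $t\in[0,1]$. The matrix $K_y$ gives weight $1$ to all pairs in $[m]$, and weight $t$ to all pairs $\{i,m+1\}$ with $i\le m$. Put
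\[
V_y=\binom m2+mt,\qquad S_y=\binom m2+mt^2,\qquad T_y=\binom m3+\binom m2t^2 .
\]
\end{definition}

We identify matrices that differ only by relabeling and by isolated nodes, so the two ways of writing an integer $y$ agree.

\begin{theorem}[Main Result -- Exact Expected Triangles]\label{thm:main}
Let $v>0$ and $\gamma\in(0,1]$. Let $y$ be the least real number with $y\ge3$, $V_y\ge v$ and $V_y^2/S_y\ge v/\gamma$. Then
\[
\max\big\{\E_{G\sim\G(P)}[\Delta(G)] \;:\; V(P)=v,\ \Ov(P)\le\gamma\big\}=\Big(\frac{v}{V_y}\Big)^3\,T_y .
\]
The maximum is attained by $P=(v/V_y)K_y$. If $\gamma\le 2\sqrt2-2\approx0.83$, no other model attains it.
\end{theorem}

The theorem also solves the problem for a fixed number $n\ge3$ of nodes. If any $n$-node model meets the constraints, then $v\le\gamma\binom n2$ by Cauchy--Schwarz. Hence $y\le n$, and the optimal model fits on $n$ nodes. The maximum is also unchanged if self-loops are allowed, as they are in \cite{CMST21}, because a loop can be replaced by an edge between two new nodes.

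Theorem~\ref{thm:main} has the following companion in closed form.

\begin{corollary}[Erd\H{o}s--R\'enyi Is Exactly Optimal]\label{cor:closed}
For a model $P$, define the real number $x\ge2$ by $\binom x2=V(P)/\Ov(P)$. Then
\[
\E[\Delta(G)]\le \Ov(P)^3\binom x3=\frac{S(P)}{6}\Big(\sqrt{8S(P)+\Ov(P)^2}-3\,\Ov(P)\Big).
\]
Equality holds if and only if $x$ is an integer and $\G(P)$ is an Erd\H{o}s--R\'enyi graph on $x$ nodes.
\end{corollary}

The right side of \eqref{eq:old} is $\frac{S(P)}6\sqrt{8S(P)}$, so the corollary is strictly stronger for every model. When $\Ov(P)=1$, it is Lov\'asz's form of the Kruskal--Katona theorem for triangles \cite{Lovasz}. The ratio between the two bounds tends to $1$ as $x\to\infty$. A larger gain must therefore use more information than volume and overlap.

\subsection{Findings for Given Degree Sequences}

A generative model is normally expected to reproduce the degrees of its target. Let $d_1\ge\dots\ge d_n$ be the expected degrees of $P$, that is, its row sums. Put $e_i=\min(i,d_i)$ and
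\[
W(\theta)=\sum_{i:\,e_i>\theta}d_i,\qquad
\Psi(w)=\max\Big\{\sum_i e_ix_i \;:\; 0\le x_i\le e_i,\ \sum_i x_i\le w\Big\}.
\]
Both functions depend only on the degrees. The second is a fractional knapsack problem and is solved greedily.

\begin{theorem}[Expected Triangles with Given Degrees]\label{thm:deg}
Every model satisfies
\[
\E[\Delta(G)]\le U(P):=\min\Big\{S(P)^{3/2},\ \inf_{\theta\ge0}\big[\theta\, S(P)+\Psi(W(\theta))\big]\Big\}.
\]
\end{theorem}

This bound is tight instance by instance. For every model $P$ with $d_n\ge1$, some model with nearly the same degrees and at most slightly larger overlap has $\Omega(U(P))$ expected triangles (Theorem~\ref{thm:degtight}).

For power laws we also obtain the sharp constant. If $d_i\le\kappa(n/i)^{1/(\tau-1)}$ with $\tau>3$, then
\begin{equation}\label{eq:pl}
\E[\Delta(G)]\le\frac{\kappa^2(\tau-1)}{6(\tau-3)}\cdot n\cdot\Ov(P)^{\frac{\tau-3}{\tau-2}},
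\end{equation}
and this is attained up to a factor $1-o(1)$ for overlaps $n^{2/\tau-1}\ll\Ov\ll1$. For example, take $\tau=4$ and overlap $n^{-1/3}$. Then \eqref{eq:old} allows $\Theta(n)$ triangles, while the true maximum is $\Theta(n^{5/6})$. We prove \eqref{eq:pl} and its sharpness together with their analogues for $k$-cycles (Theorems~\ref{thm:k} and~\ref{thm:ktight}), and deduce a bound on the clustering coefficient (Theorem~\ref{thm:cc}).

\subsection{Related Work}

\noindent\textbf{Existing impossibility results.}
The closest work is \cite{CMST21}, which followed the limitations of low-rank models found by Seshadhri et al.\ \cite{SSSG}. A sequel \cite{CMST23} reproves \eqref{eq:old} and derives the bound $n^3\Ov(P)^3/6$. Rivin \cite{Rivin} sharpened the spectral triangle bound for graphs by using that the trace is zero. His argument applies equally to $P$, and gives $\E[\Delta(G)]\le S(P)^{3/2}\binom n3/\binom n2^{3/2}$. Corollary~\ref{cor:closed} is this inequality with $n$ replaced by $x\le n$, so it implies both bounds. We know of no earlier exact solution under an overlap constraint.

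\medskip\noindent\textbf{Extremal graphs and degrees.}
Without an overlap constraint, triangle counts have been bounded for graphs of given maximum degree \cite{Chase} and for scale-free graphs \cite{OS}. Several of our tools have classical sources. Merging nonadjacent nodes is an $\ell_2$ variant of the symmetrization of Zykov \cite{Zykov} and of Motzkin and Straus \cite{MS}. Sorting two rows is the weighted form of Kelmans' shifting operation \cite{Kelmans}. Ordering and splitting nodes by degree is standard in triangle counting \cite{CN,AYZ}. The construction in Theorem~\ref{thm:ktight}, which adds a Chung--Lu graph to dense blocks of nodes of similar degree, follows the BTER model \cite{BTER}.

\medskip\noindent\textbf{Non-independent models.}
Dependence between edges permits more triangles at the same overlap \cite{CMST23,BYBS}. Our bounds concern independent edges, and give the baseline against which such gains can be measured.

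\section{Exact Impossibility Results for Edge Independent Models}

It is convenient to allow entries above $1$. A \emph{weighting} is a symmetric nonnegative matrix $M$ with zero diagonal, and the degree of a node is its row sum. Put
\[
V(M)=\sum_{i<j}M_{ij},\qquad S(M)=\sum_{i<j}M_{ij}^2,\qquad T(M)=\sum_{i<j<l}M_{ij}M_{jl}M_{li}.
\]
For a model, $V$ and $S$ agree with the earlier definitions, and $T(P)=\E[\Delta(G)]$. On $K_y$ the three functions take the values $V_y,S_y,T_y$.

For distinct nodes $i,j$, let $Q_{ij}$ be the submatrix of $M$ on the remaining nodes, and let $r_i,r_j$ be rows $i,j$ restricted to those nodes. The following identity is the basis of the exact result.

\begin{lemma}\label{lem:two}
Let $\delta=r_i-r_j$ vary while $r_i+r_j$, $M_{ij}$ and $Q_{ij}$ stay fixed. Then $V$ is constant, and
\[
S=\mathrm{const}+\tfrac12\|\delta\|^2,\qquad T=\mathrm{const}+\tfrac14\,\delta^\top(Q_{ij}-M_{ij}I)\,\delta .
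\]
\end{lemma}
\begin{proof}
The terms that vary are $\|r_i\|^2+\|r_j\|^2$ in $S$, and $\frac12r_i^\top Q_{ij}r_i+\frac12r_j^\top Q_{ij}r_j+M_{ij}r_i^\top r_j$ in $T$. Substitute $r_i=(\sigma+\delta)/2$ and $r_j=(\sigma-\delta)/2$, where $\sigma=r_i+r_j$.
\end{proof}

\subsection{Triangles}

We first record how fractional cliques compare with each other.

\begin{lemma}\label{lem:mono}
On $[2,\infty)$, the functions $V_y^2/S_y$ and $T_y/S_y^{3/2}$ are continuous and strictly increasing, and the first has range $[1,\infty)$. The function $g(y)=T_y/V_y^3$ is strictly increasing on $[2,3]$ and strictly decreasing on $[3,\infty)$.
\end{lemma}
\begin{proof}
Continuity is clear, and $V_m^2/S_m=\binom m2$ for integers $m$. For $y=m+t$ with $0<t<1$, the logarithmic derivatives of $V_y,S_y,T_y$ are
\[
\frac{2}{m-1+2t},\qquad \frac{4t}{m-1+2t^2},\qquad \frac{6t}{m-2+3t^2}.
\]
So the derivatives of the three functions in the statement have the signs of $(m-1)(1-t)$, $1-t^2$ and $-(1-t)(m-2-t)$, respectively.
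\end{proof}

The key step is to identify the maximizers in which all pairs have positive weight. We assign to each pair of nodes a number defined by an eigenvalue. Optimality forces this number to be largest on every pair with unequal rows, and that leaves room for only one exceptional node.

\begin{lemma}\label{lem:full}
Let $M$ be a weighting on $N\ge3$ nodes with all off-diagonal entries positive. Suppose that $M$ maximizes $T$ among the $N$-node weightings with the same $V$ and $S$. Then $M=aK_z$ for some $a>0$ and $z>2$.
\end{lemma}
\begin{proof}
If all weights are equal, take $z=N$. Otherwise the gradients of $V$ and $S$ at $M$ are linearly independent. The nonnegativity constraints are inactive. By the first and second order Lagrange conditions, there are $\alpha,\beta$ such that $\mathcal L=T-\alpha V-\frac\beta2S$ has zero gradient at $M$, and its Hessian is negative semidefinite on the tangent space $\{\nabla V,\nabla S\}^\perp$.

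Fix $i\ne j$ and put
\[
f(i,j)=\lambda_{\max}(Q_{ij})-M_{ij},\qquad H=Q_{ij}-(M_{ij}+\beta)I .
\]
Under the variations of Lemma~\ref{lem:two} we have $\mathcal L=\mathrm{const}+\frac14\delta^\top H\delta$. Now let $\delta$ denote the value of $r_i-r_j$ at $M$. A variation is tangent exactly when it is orthogonal to $\delta$. Hence $H\delta=0$ and $H$ is negative semidefinite on $\delta^\perp$. It follows that $H$ is negative semidefinite, so
\begin{equation}\label{eq:f}
f(i,j)\le\beta\qquad\text{for all }i\neq j .
\end{equation}
Call $i,j$ \emph{twins} if $\delta=0$. If they are not twins, then $f(i,j)=\beta$ and $\delta$ is a top eigenvector of $Q_{ij}$. This matrix is $1\times1$ or has positive off-diagonal entries. By the Perron--Frobenius theorem, the entries of $\delta$ are all positive or all negative. So nodes of equal degree are twins, and if $i$ has larger degree than $j$, then $M_{iu}>M_{ju}$ for all $u\notin\{i,j\}$.

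Label the nodes in order of nonincreasing degree. If all degrees were equal, all pairs would be twins and all weights would be equal. So node $1$ has larger degree than node $N$, and $f(1,N)=\beta$.

Suppose that some $j$ with $1<j<N$ has smaller degree than node $1$. After node $1$ is renamed $j$, the matrix $Q_{jN}$ is entrywise at least $Q_{1N}$. Hence $\lambda_{\max}(Q_{jN})\ge\lambda_{\max}(Q_{1N})$. Also $M_{jN}<M_{1N}$. This gives $f(j,N)>f(1,N)=\beta$, contradicting \eqref{eq:f}.

Therefore the nodes $1,\dots,N-1$ are pairwise twins. The pairs among them have a common weight $a$, and the pairs joining them to $N$ have a common weight $b$. Since $a=M_{12}>M_{N2}=b$, we have $M=aK_{N-1+b/a}$.
\end{proof}

Next we show that positivity is automatic.

\begin{lemma}\label{lem:l2}
Let $y\ge2$, and let $P$ be a weighting with $S(P)=S_y$ and $V(P)\le V_y$. Then $T(P)\le T_y$, with equality only if $P=K_y$.
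\end{lemma}
\begin{proof}
For $y=2$, the conditions $S(P)=1$ and $V(P)\le1$ force $P=K_2$. Let $y>2$, and add isolated nodes so that $P$ has $n\ge\lceil y\rceil$ nodes. Let $M$ maximize $T$ over the compact set of $n$-node weightings with $S=S_y$ and $V\le V_y$. Then $T(M)\ge T_y>0$. We show that every such $M$ equals $K_y$, by induction on its number of non-isolated nodes.

Suppose first that all pairs of non-isolated nodes have positive weight. Lemma~\ref{lem:full} gives $M=aK_z$. Then $V_z^2/S_z\le V_y^2/S_y$ and $T_z/S_z^{3/2}\ge T_y/S_y^{3/2}$. By Lemma~\ref{lem:mono}, $z=y$, and hence $a=1$.

Otherwise $M_{ij}=0$ for two non-isolated nodes $i,j$. Form $M'$ by isolating $j$ and giving $i$ the row $r(u)=\sqrt{r_i(u)^2+r_j(u)^2}$. Then $S(M')=S(M)$ and $V(M')\le V(M)$. Moreover,
\begin{equation}\label{eq:merge}
T(M')-T(M)=\sum_{\substack{u<w\\ u,w\notin\{i,j\}}}M_{uw}\big[r(u)r(w)-r_i(u)r_i(w)-r_j(u)r_j(w)\big],
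\end{equation}
and every bracket is nonnegative by Cauchy--Schwarz. So $M'$ is a maximizer with fewer non-isolated nodes, and $M'=K_y$ by induction.

In particular $V(M')=V_y\ge V(M)$, which forces $r_i$ and $r_j$ to have disjoint supports. Choose $u$ in the first support and $w$ in the second. Both are non-isolated in $M'=K_y$, so $M_{uw}>0$. The term of $\{u,w\}$ in \eqref{eq:merge} is $M_{uw}r_i(u)r_j(w)>0$. This contradicts the maximality of $M$, so the second case does not occur.
\end{proof}

When the overlap is close to $1$, the weighting supplied by Lemma~\ref{lem:l2} may have entries above $1$ after scaling. The next lemma covers that range.

\begin{lemma}\label{lem:cap}
Let $y\ge3$. Every model $P$ with $V(P)=V_y$ satisfies $T(P)\le T_y$.
\end{lemma}
\begin{proof}
Again assume $n\ge\lceil y\rceil$. Call a pair \emph{fractional} if its weight lies in $(0,1)$. Among the $n$-node models of volume $V_y$ that maximize $T$, choose $M$ with the fewest fractional pairs.

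For $i<j$, we may replace $r_i$ and $r_j$ by their entrywise maximum and minimum. This permutes the weights and replaces $\delta$ by $|\delta|$, so by Lemma~\ref{lem:two} it does not decrease $T$. Each nontrivial replacement decreases $\sum_{a<b}(a+b)M_{ab}$, and the weights have finitely many arrangements. So we may assume that
\begin{equation}\label{eq:sorted}
M_{iu}\ge M_{ju}\qquad\text{whenever } i<j \text{ and } u\notin\{i,j\}.
\end{equation}
The derivative of $T$ in the weight of a pair $p$ is $(M^2)_p$. Moving weight from one pair to another gives two facts.
\begin{enumerate}
\item[(a)] If $M_p>0$ and $M_{p'}<1$, then $(M^2)_p\ge(M^2)_{p'}$.
\item[(b)] Any two fractional pairs share a node. Otherwise no triangle contains both, so by (a) a transfer between them leaves $T$ constant. We could continue it until one weight reached $0$ or $1$.
\end{enumerate}

\emph{The support is a clique.} Let $q$ be the largest index with $M_{q-1,q}>0$. By \eqref{eq:sorted}, all pairs in $[q]$ have positive weight and all pairs in $\{q,\dots,n\}$ have weight zero. As $T(M)>0$, we have $q\ge3$. Suppose that a node $j>q$ has degree $d>0$. Its neighbors lie in $[q-1]$, and we have $M_{1j}>0$ and $(M^2)_{1j}\le d-M_{1j}$.

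If $M_{q-1,q}=1$, then all pairs in $[q]$ have weight $1$. So $(M^2)_{qj}=d>(M^2)_{1j}$, contradicting (a). If $M_{q-1,q}<1$, then (b) gives $M_{uj}\in\{0,1\}$ for all $u\le q-2$, and in particular $M_{1j}=1$. Let $\ell$ of these weights equal $1$. By \eqref{eq:sorted},
\[
(M^2)_{1j}\le \ell-1+M_{q-1,j}<\ell\le(M^2)_{q-1,q},
\]
which again contradicts (a). So the support of $M$ is the clique on $[q]$.

\emph{Counting.} By (b), the fractional pairs form a star (possibly empty) or a triangle. In the latter case $q\ge4$, because $V_y\ge3$. In both cases there are at most $m:=q-1$ fractional pairs. The deficit $\eta=\binom q2-V_y$ is therefore $m(1-t)$ for some $t\in(0,1]$, and $y=m+t$.

For a star, the weights $w_1,\dots,w_m$ at its center sum to $mt$. So $T(M)=\binom m3+\sum_{a<b}w_aw_b\le\binom m3+\binom m2t^2=T_y$. For a triangle with weights $1-\eta_1,1-\eta_2,1-\eta_3$, we use $m\ge3$ and $\eta_1+\eta_2+\eta_3=\eta$ to get
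\begin{align*}
T(M)&=\binom q3-(m-1)\eta+\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3-\eta_1\eta_2\eta_3\\
&\le\binom q3-(m-1)\eta+\frac{\eta^2}{3}\le\binom q3-(m-1)\eta+\frac{m-1}{2m}\,\eta^2=T_y.\qedhere
\end{align*}
\end{proof}

We can now prove the main result: the maximum equals $v^3g(y)$, where $y$ is least subject to $y\ge3$, $V_y\ge v$ and $V_y^2/S_y\ge v/\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be a model with $V(P)=v$ and $\Ov(P)\le\gamma$. Since $V(P)^2\ge S(P)$, there is $z\ge2$ with $V_z^2/S_z=V(P)^2/S(P)\ge v/\gamma$. Applying Lemma~\ref{lem:l2} to $(V_z/v)P$ gives
\begin{equation}\label{eq:z}
T(P)\le v^3g(z),\qquad\text{with equality only if }P=(v/V_z)K_z .
\end{equation}
One of the three conditions on $y$ holds with equality.
\begin{itemize}
\item If $y=3$, then $g(z)\le g(y)$ by Lemma~\ref{lem:mono}.
\item If $V_y^2/S_y=v/\gamma$, then $z\ge y\ge3$, and again $g(z)\le g(y)$.
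\item If $V_y=v$, then $T(P)\le T_y=v^3g(y)$ by Lemma~\ref{lem:cap}.
\end{itemize}
This proves the upper bound. The matrix $(v/V_y)K_y$ has entries in $[0,1]$, volume $v$ and overlap $vS_y/V_y^2\le\gamma$, and it attains the bound.

In the first two cases, equality forces $z=y$, and \eqref{eq:z} gives uniqueness. If neither case holds, then $V_y=v$ and $V_y^2/S_y>v/\gamma$. Writing $y=m+t$ with $m\ge3$, we get
\[
\gamma>\frac{S_y}{V_y}=\frac{m-1+2t^2}{m-1+2t}\ge\frac{1+t^2}{1+t}\ge2\sqrt2-2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Write $\rho=S/V$ for the overlap and put $u=3T/S$. The definition of $x$ reads $\rho^2x(x-1)=2S$. Hence $\rho^3\binom x3=S\rho(x-2)/3$, and solving for $\rho x$ gives the stated formula. The claim $u\le\rho(x-2)$ is equivalent to $(u+\rho)(u+2\rho)\le2S$.

This inequality is invariant under scaling $P$. By Lemmas~\ref{lem:mono} and~\ref{lem:l2}, it suffices to prove it for $P=K_{m+t}$ with $0\le t<1$, with equality exactly when $t=0$. Put $c=m-1\ge1$, $X=c+2t$, $Y=c+2t^2$ and $Z=c-1+3t^2$. Then $2S=(c+1)Y$, $\rho=Y/X$ and $u=cZ/Y$. Expanding gives
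\begin{align*}
&X^2Y^2\big[2S-(u+\rho)(u+2\rho)\big]=(c+1)X^2Y^3-c^2X^2Z^2-3cXY^2Z-2Y^4\\
&\qquad=ct(1-t)^2\big[\,3(t+2)c^3+2(4t^3+14t^2+6t+1)c^2\\
&\hspace{4.2cm}+4t(8t^3+12t^2+4t-1)c+8t^4(4t+3)\,\big].
\end{align*}
The only negative term in the last bracket is $-4tc$, and $6c^3>4tc$. So the bracket is positive, and the product vanishes only at $t=0$.
\end{proof}

\subsection{Triangles with Given Degrees}

The proof of Theorem~\ref{thm:deg} classifies each triangle by its node of middle rank.

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
The bound $S(P)^{3/2}$ follows from \eqref{eq:old}. Fix $\theta\ge0$, and split $[n]$ into the consecutive intervals
\[
A=\{i: i\le\theta\},\qquad B=\{i:e_i>\theta\},\qquad L=\{i>\theta:d_i\le\theta\}.
\]
For $X\in\{A,L\}$, the principal submatrix $P_X$ has row sums at most $\theta$, and so has spectral norm at most $\theta$. Let $p_u$ be row $u$ of $P$ restricted to $X$. The triangles with at least two nodes in $X$ have total weight at most
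\[
\frac12\sum_{u=1}^n p_u^\top P_X\,p_u\le\frac\theta2\sum_{u=1}^n\sum_{j\in X}P_{uj}^2 .
\]
The two choices of $X$ together contribute at most $\theta S(P)$.

Every other triangle $w<u<j$ has $u\in B$. Put $x_j=\sum_{u\in B,\,u<j}P_{uj}$. Then $x_j\le\sum_{w<j}P_{wj}\le e_j$ and $\sum_jx_j\le W(\theta)$. Using $P_{wu}\le1$, these triangles have total weight at most $\sum_je_jx_j\le\Psi(W(\theta))$.
\end{proof}

\begin{theorem}[Tightness for Every Degree Sequence]\label{thm:degtight}
There is an absolute constant $c>0$ with the following property. Let $P$ be a model on $n\ge3$ nodes with expected degrees $d_1\ge\dots\ge d_n\ge1$, and let $\varepsilon\in(0,1)$. Then some model $P'$ on the same nodes has expected degrees in $[(1-\varepsilon)d_i,d_i]$, overlap at most $\Ov(P)/(1-\varepsilon)$, and at least $c\,\varepsilon^3U(P)$ expected triangles.
\end{theorem}
\begin{proof}
Write $s=S(P)$ and $U=U(P)$. All implied constants are absolute. It suffices to find a model $R$ with degrees $O(d_i)$, with $S(R)=O(s)$ and with $T(R)=\Omega(U)$. Indeed, after scaling $R$ down by a constant, its degrees are at most $d_i$ and $S(R)\le s$. Then $P'=(1-\varepsilon)P+\varepsilon R$ has the required degrees. It also has $S(P')\le s$ by convexity, $V(P')\ge(1-\varepsilon)V(P)$ and $T(P')\ge\varepsilon^3T(R)$.

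Let $h=\max_ie_i\ge1$ and $N=\max(3,\lceil h\rceil)$, so that $h\le N\le\min(3h,n)$. Call $[N]$ the \emph{core}. Core nodes have $d_i\ge h/2$. This follows from $d_i\ge1$ if $h\le2$, and from $d_{\lceil h\rceil}\ge h$ otherwise. Nodes outside the core have $e_i=d_i\le h$.

If $s\le h^2$, let $R$ give weight $\sqrt s/h$ to each core pair. Then $S(R)=O(s)$ and $T(R)=\Omega(s^{3/2})$, and we are done.

Assume now that $s>h^2$, and give weight $1$ to each core pair. This adds $O(s)$ to $S(R)$, and $O(d_i)$ to the degree of each core node $i$. Put $\theta=U/(2s)$. Since $W(h)=0$, we have $U\le hs$ and so $\theta\le h/2$. The definition of $U$ gives $\Psi(W(\theta))\ge U-\theta s=U/2$. Take a greedy optimal vector $x$ for $\Psi(W(\theta))$, which has $x_i\in\{0,e_i\}$ for all but at most one $i$. Put
\[
I=\{i>N:d_i>\theta\},\qquad J=\{j>N:d_j\le\theta,\ x_j=d_j\},\qquad W_0=\sum_{\theta<u\le N}d_u .
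\]
Then
\begin{equation}\label{eq:split}
\frac U2\le(N+1)h^2+\sum_{i\in I}d_i^2+\sum_{j\in J}d_j^2,\qquad\quad \sum_{j\in J}d_j\le W(\theta)\le W_0+\sum_{i\in I}d_i .
\end{equation}

\emph{Case 1: $(N+1)h^2\ge U/8$.} The core alone has $\binom N3=\Omega(U)$ triangles.

\emph{Case 2: $\sum_Id_i^2\ge U/8$.} The set $I$ is an interval starting at $N+1$. Let $I'$ be its shortest initial segment with $\sum_{I'}d_i\ge s$, or let $I'=I$ if there is none. Then $\sum_{I'}d_i\le s+h\le2s$ and $\sum_{I'}d_i^2\ge\min(\theta s,U/8)=U/8$.

Join each $i\in I'$ with weight $1$ to its $\ell_i=\max(2,\lceil d_i\rceil)$ immediate predecessors. Note that $\ell_i\le\min(N,2d_i)$. Since $\ell_i$ is nonincreasing, these predecessors form a clique, and $i$ has degree at most $2\ell_i$. Core nodes have degree at most $2N$. We have added $O(s)$ edges and at least $\sum_{I'}\binom{\ell_i}2\ge U/32$ triangles.

\emph{Case 3: neither holds.} By \eqref{eq:split}, $\Sigma:=\sum_Jd_j^2>U/4>2\sum_Id_i^2$. Hence $\theta\sum_Jd_j>2\theta\sum_Id_i$, and \eqref{eq:split} gives $\sum_Jd_j\le2W_0$. As $J$ is nonempty, $\theta\ge1$, so $r=\lfloor\theta\rfloor+1$ lies in $[2,N]$. Define a probability vector on the core by
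\[
\pi_u=\frac{\min(d_u,d_r)}{\sum_{w\le N}\min(d_w,d_r)} .
\]
The denominator is at least $\max(rd_r,W_0)$. So $\pi_u\le1/r\le\min(1/2,1/\theta)$ and $W_0\pi_u\le d_u$.

Let $\lambda=\min(1,\sqrt{\theta s/\Sigma})$, and set $R_{uj}=R_{ju}=\lambda d_j\pi_u\le1$ for $u\le N$ and $j\in J$. Node $j$ gets degree at most $d_j$, and a core node $u$ gains degree at most $2W_0\pi_u\le2d_u$. The new pairs add $\lambda^2\Sigma\|\pi\|^2\le s$ to $S(R)$. They create triangles of total weight
\[
\tfrac12\lambda^2\Sigma\,(1-\|\pi\|^2)\ge\tfrac14\min(\Sigma,\theta s)\ge U/16.\qedhere
\]
\end{proof}

\subsection{Squares and Other $k$-cycles}

Let $C_k(G)$ count the $k$-cycles of $G$. For sparse models, the bound of \cite{CMST21} is $\E[C_k(G)]=O((n\cdot\Ov(P))^{k/2})$. For power-law degrees with $\tau>k$, we replace it by a bound that is linear in $n$. The case $k=3$ is \eqref{eq:pl}.

\begin{theorem}[Expected $k$-cycles under a Power Law]\label{thm:k}
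Let $k\ge3$, $\tau>k$, $\kappa>0$ and $\gamma\in(0,1]$, and put $D_i=\kappa(n/i)^{1/(\tau-1)}$. If a model has expected degrees $d_i\le D_i$ and $\Ov(P)\le\gamma$, then
\[
\E[C_k(G)]\le\frac{\kappa^{k-1}(\tau-1)}{2k(\tau-k)}\cdot n\cdot\gamma^{\frac{\tau-k}{\tau-2}} .
\]
\end{theorem}
\begin{proof}
Let $s_j=\sum_iP_{ij}^2$. For a tuple of non-isolated nodes, define
\[
F(v_0,\dots,v_{k-1})=P_{v_0v_1}^2\,d_{v_1}^{\,k-2}\prod_{i=1}^{k-2}\frac{P_{v_iv_{i+1}}}{d_{v_i}} .
\]
The geometric mean of $F$ over the $k$ rotations of a tuple is $P_{v_0v_1}P_{v_1v_2}\cdots P_{v_{k-1}v_0}$. Apply the AM--GM inequality, and sum out $v_{k-1},\dots,v_2$ in that order. This gives
\begin{equation}\label{eq:walk}
2k\,\E[C_k(G)]\le\operatorname{tr}(P^k)\le\sum_{v_0,\dots,v_{k-1}}F(v_0,\dots,v_{k-1})=\sum_jd_j^{\,k-2}s_j .
\end{equation}

Let $\phi(x)=\kappa x^{-1/(\tau-1)}$, so that $D_j=\phi(j/n)$. Let $\mu=\gamma^{(\tau-1)/(\tau-2)}$, so that $\int_0^\mu\phi=\gamma\int_0^1\phi$. We have $s_j\le d_j\le D_j$. Since $\phi$ is decreasing, we also have $\sum_js_j=2S(P)\le\gamma\sum_jd_j\le n\int_0^\mu\phi$. With $\xi=\phi(\mu)^{k-2}$, the right side of \eqref{eq:walk} is at most
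\[
\xi\sum_js_j+\sum_j\big(D_j^{k-2}-\xi\big)_+D_j\le \xi n\int_0^\mu\phi+n\int_0^\mu(\phi^{k-2}-\xi)\,\phi=n\int_0^\mu\phi^{k-1}.
\]
The last integral equals $\kappa^{k-1}\frac{\tau-1}{\tau-k}\gamma^{(\tau-k)/(\tau-2)}$.
\end{proof}

\begin{theorem}[Tightness of the Power-Law Bound]\label{thm:ktight}
Fix $k,\tau,\kappa$ as in Theorem~\ref{thm:k}. Suppose that $\gamma\to0$ and $\gamma n^{1-2/\tau}\to\infty$ as $n\to\infty$. Then there are models with expected degrees $(1-o(1))D_i\le d_i\le D_i$ and overlap at most $\gamma$ that attain the bound of Theorem~\ref{thm:k} up to a factor $1-o(1)$.
\end{theorem}
\begin{proof}
Keep $\phi$ and $\mu$ as above, and fix $\varepsilon\in(0,1)$. The hypotheses say that $\mu\to0$ and $\mu n/n^{1/\tau}\to\infty$. Hence $D_i\to\infty$ and $D_i/i\to0$, uniformly for $\varepsilon\mu n\le i\le\mu n$.

Cut this range into consecutive blocks, where the block starting at $i$ has $\lfloor(1-\varepsilon)D_i\rfloor$ nodes. Discard the last block if it is incomplete; it has $o(\mu n)$ nodes. Give probability $1$ to all pairs inside a block. Each node $j$ in a block thereby gets degree $(1-\varepsilon+o(1))D_j$.

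For every node $j$, let $b_j\ge0$ be $D_j$ minus its degree so far, and let $Z=\sum_jb_j=\Theta(n)$. Give each remaining pair $\{i,j\}$ probability $b_ib_j/Z$. This is at most $D_1^2/Z=o(1)$, because $\tau>3$. A block has at most $D_1$ nodes, so the final degree of $j$ lies between $D_j(1-D_1^2/Z)$ and $D_j$. In particular, $2V(P)=(1-o(1))\,n\int_0^1\phi$. Also
\[
2S(P)\le(1-\varepsilon+o(1))\sum_{j\le\mu n}D_j+\Big(\frac{\sum_jD_j^2}{Z}\Big)^2\le(1-\varepsilon+o(1))\,\gamma n\int_0^1\phi+O(1).
\]
Since $\gamma n\to\infty$, the overlap is at most $\gamma$ for large $n$.

A clique on $q\to\infty$ nodes contains $(1-o(1))q^k/(2k)$ cycles of length $k$. So the blocks alone contain
\[
(1-o(1))\,\frac{(1-\varepsilon)^{k-1}}{2k}\,n\int_{\varepsilon\mu}^{\mu}\phi^{k-1}
\]
such cycles. This integral is $1-\varepsilon^{(\tau-k)/(\tau-1)}$ times $\int_0^\mu\phi^{k-1}$. Letting $\varepsilon\to0$ sufficiently slowly finishes the proof.
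\end{proof}

\subsection{Clustering Coefficient}

We use the normalization of \cite{CMST21}, namely $C(G)=3\Delta(G)/\sum_i\deg(i)(\deg(i)-1)$, with $C(G)=0$ if the denominator vanishes. For $2n\le V(P)=O(n)$, that paper proves $\E[C(G)]=O(\Ov(P)^{3/2}\sqrt n)$. Combining its estimate of the denominator with \eqref{eq:pl} removes the dependence on $n$.

\begin{theorem}[Expected Clustering Coefficient under a Power Law]\label{thm:cc}
Fix $\tau>3$ and $\kappa>0$. If $d_i\le\kappa(n/i)^{1/(\tau-1)}$ for all $i$ and $V(P)\ge2n$, then $\E[C(G)]=O\big(\Ov(P)^{(\tau-3)/(\tau-2)}\big)$.
\end{theorem}
\begin{proof}
By the Chernoff bound, $|E(G)|\ge\frac45V(P)\ge\frac85n$ except with probability at most $e^{-n/25}$. On this event the average degree exceeds $3$, so the denominator of $C(G)$ is at least $6n$ by convexity. Since $C(G)\le1$ always, we get $\E[C(G)]\le\E[\Delta(G)]/(2n)+e^{-n/25}$. Now apply \eqref{eq:pl}. The exponential term is absorbed because $\Ov(P)\ge V(P)/\binom n2\ge4/n$.
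\end{proof}

\section{Conclusion}

For a given volume and a given bound on the overlap, the largest expected number of triangles in an edge independent model is attained by a scaled fractional clique. When the degrees are also prescribed, up to a fixed relative error, the maximum is determined up to a constant factor and can be polynomially smaller. Under a power law with exponent above $3$, a constant global clustering coefficient forces two samples to share a constant fraction of their edges. We leave open whether fractional cliques also maximize the expected number of $k$-cycles for $k\ge4$ once $V/\Ov$ is large. Our merging step does not settle this, because a longer cycle can pass through both merged nodes.

\end{document}
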